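# The Existence and Cost of Ergodic Reparameterisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Ergodic inference rewrites a Markov transition in the form of ideal Hamiltonian Monte Carlo: an independent auxiliary variable is drawn, and a deterministic map preserving both joint density and volume is applied. The framework takes for granted that every MCMC kernel can be rewritten in this way. We show that this fails even for a Gibbs sampler on a two-dimensional log-normal model. Under a spectral assumption that excludes near-periodicity, we then determine exactly which kernels can be rewritten. The criterion is a tail condition on the jumps of the log density. When it holds, two auxiliary dimensions suffice, and an ergodic kernel is obtained from a map that is ergodic on the level sets of the joint density. For jumps with exponential tails, we also find the worst-case spread of the auxiliary energy up to a constant factor.

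## 1 Introduction

Ideal Hamiltonian Monte Carlo (HMC) has a particularly simple form. Its momentum is independent of the current state, its map has unit Jacobian, and the joint density is conserved, so that nothing is rejected. Zhang (2018, Definition 4.1) proposes to put a general MCMC kernel in this form and calls the result an *ergodic reparameterisation*. Deep ergodic inference networks (DEINs) are compositions of such maps.

The existence of the reparameterisation is not proved there. In the Metropolis–Hastings example of that paper, the auxiliary distribution depends on the state, and an accepted swap changes the joint density. General constructions are known if one gives up either the independence of the auxiliary variable or the unit Jacobian (Section 7).

We therefore ask: **which Markov kernels have an ergodic reparameterisation, if the auxiliary distribution may be chosen freely?** Our contributions are the following.

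- A necessary and sufficient condition for two large classes of kernels, with no smoothness or convexity assumption on the target. (Sections 3 to 5.2)
- An explicit auxiliary family whose energy spread has the optimal worst-case order. (Section 5.3)
- Applications to Metropolis–Hastings and DEINs, and a complete answer for random-scan Gibbs samplers. (Section 6)

These are existence results. The maps we construct are measurable, and we do not claim that they are smooth or cheap to evaluate.

## 2 The background

### 2.1 Kernels and Energy Jumps

Let $\pi$ be a probability density on $\mathbb R^d$, let $\Omega=\{\pi>0\}$, and let $U=-\log\pi$ be the energy. We write $\pi(f)$ for the mean of $f$. Throughout, $K$ is a Markov kernel leaving $\pi$ invariant, and
$$Z\sim\pi,\qquad Z'\mid Z\sim K(Z,\cdot),\qquad \Delta=U(Z')-U(Z).$$
Put $\Delta_\pm=\max(\pm\Delta,0)$. Further random variables may be defined on an extension of the probability space. We call $K$ *ergodic* if $f(Z)=f(Z')$ almost surely forces $f$ to be constant $\pi$-almost everywhere.

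A real random variable $X$ is *dominated given $S$ on an event $C$* if
$$\sum_{n\in\mathbb Z}\big\|P(C,\ \lfloor X\rfloor=n\mid S)\big\|_\infty<\infty. \tag{1}$$
It is *tight given $S$ on $C$* if $\|P(C,|X|>t\mid S)\|_\infty\to0$ as $t\to\infty$. We omit $C$ when it is the sure event. Domination implies tightness. Both properties survive a change of sign and the addition of a bounded random variable.

### 2.2 Ergodic Reparameterisation

**Definition 2.1.** A *reparameterisation* of $K$ is a probability density $\mu$ on some $\mathbb R^m$ and a Borel map $T$ of $\{(z,r):\pi(z)\mu(r)>0\}$ to itself such that:

1. $T$ preserves the function $\pi(z)\mu(r)$ almost everywhere;
2. $T$ preserves Lebesgue measure;
3. for $R\sim\mu$ and $\pi$-almost every $z$, the first component of $T(z,R)$ has law $K(z,\cdot)$.

It is *ergodic* if $T$ is invertible modulo null sets and every bounded $T$-invariant function is almost everywhere a function of $\pi(z)\mu(r)$.

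Conditions 1 and 2 are Zhang's density preservation and Lebesgue preservation. Given condition 1, condition 2 is equivalent to preservation of the measure $\pi\otimes\mu$. Zhang also asks that $T$ have no nontrivial invariant set. Condition 1 makes all superlevel sets of the joint density invariant, so our definition keeps as much of this requirement as possible.

### 2.3 Spectral Gaps

**Definition 2.2.** The kernel $K$ has *gap* $\gamma\in(0,1]$ if one of the following holds in $L^2(\pi)$:

- **(R)** $K$ is reversible and $\langle f,Kf\rangle\ge-(1-\gamma)\|f\|^2$ for all $f$;
- **(G)** $\|Kf\|\le(1-\gamma)\|f\|$ for all $f$ with $\pi(f)=0$.

Case (R) does not require fast mixing. It covers positive operators, such as random-scan Gibbs samplers, and reversible kernels with holding probability bounded below. It also covers all reversible geometrically ergodic kernels (Roberts and Rosenthal, 1997). Case (G) allows nonreversible kernels. If both cases apply, we fix one of them.

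## 3 Energy Splitting Principle

### 3.1 Motivation

In a reparameterisation, the auxiliary variable pays for every change in the energy of the state. Its own energy must have the same law before and after the move, whatever the state is at that time. We isolate this requirement and a weaker version of it.

**Definition 3.1.** A *splitting* of $K$ is a real random variable $H$ defined jointly with $(Z,Z')$. Put
$$W=H-U(Z),\qquad W'=H-U(Z'),\qquad\text{so that }\Delta=W-W'.$$
The splitting is *exact* if $W$ is independent of $Z$, $W'$ is independent of $Z'$, and $W,W'$ have the same law. It is *dominated* if $W$ is dominated given $Z$ and $W'$ is dominated given $Z'$.

When $C$ is the sure event, the logarithm of (1) is the maximal leakage of Issa, Wagner and Kamath (2020). In a dominated splitting, the rounded auxiliary energy therefore reveals a finite amount about the state. In an exact splitting it reveals nothing.

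### 3.2 The Characterisation

**Definition 3.2.** The kernel $K$ has *tame jumps* if there is a random label $\ell\in\{0,1,2\}$, defined jointly with $(Z,Z')$, such that $\Delta$ is

- dominated given $Z$ on $\{\ell=1\}$;
- dominated given $Z'$ on $\{\ell=2\}$;
- tight given $Z$, and tight given $Z'$, on $\{\ell=0\}$.

**Theorem 1 (Existence of Ergodic Reparameterisation).** *Consider the statements:*

*(a) $K$ has a reparameterisation;*

*(b) $K$ has a dominated splitting;*

*(c) $K$ has tame jumps.*

*For every $K$, (a) implies (b) and (b) implies (c). If $K$ has a gap, all three are equivalent. Whenever (a) holds, $\mu$ can be taken radial on $\mathbb R^2$, and the reparameterisation can also be taken ergodic if $K$ is ergodic.*

The theorem is the combination of Propositions 1, 2 and 3 below.

### 3.3 Technical Challenges

The main task is to turn the inequalities in (c) into exact independence. There are two difficulties. First, changing $H$ on a transition affects its conditional laws at both endpoints. We use the gap to correct both at once, with corrections that stay localised in energy. Second, the corrected conditional laws are signed measures. We make all of them nonnegative by a single convolution, which preserves the independence constraints.

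## 4 Ergodic Transformations and Splittings

### 4.1 From Splittings to Transformations

**Proposition 1.** *A reparameterisation gives an exact splitting with $W=-\log\mu(R)$. Conversely, an exact splitting gives a reparameterisation with $\mu$ radial on $\mathbb R^2$. If $W$ has a density, one can arrange that $-\log\mu(R)$ has the law of $W$. If $K$ is ergodic, adding an independent nondegenerate Gaussian to $H$ yields an ergodic reparameterisation.*

*Proof.* Given $(\mu,T)$, let $(Z,R)\sim\pi\otimes\mu$ and $(Z',R')=T(Z,R)$. Then $(Z',R')\sim\pi\otimes\mu$. Hence
$$H=U(Z)-\log\mu(R)=U(Z')-\log\mu(R')$$
is an exact splitting.

Conversely, let $H$ be exact. Adding independent noise preserves exactness, so we may assume that $W$ has a density $\rho$. Put $v(w)=\int_{-\infty}^w e^s\rho(s)\,ds$. Define $\mu(r)=e^{-w}$ when the disc of radius $|r|$ has area $v(w)$, and $\mu(r)=0$ when there is no such $w$. This defines $\mu$ almost everywhere. Under $\mu$, the energy $-\log\mu(R)$ has density $\rho$ and the angle of $R$ is independent and uniform. Thus $(z,r)$ can be identified, modulo null sets, with $(z,w,\xi)$, where $\xi\in[0,1]$ is uniform and independent of $(z,w)$.

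The pairs $(Z,H)$ and $(Z',H)$ have the same law. They therefore define a stationary Markov chain $(Z_n,H)_{n\in\mathbb Z}$. Attach independent uniform variables $\eta_n$, and encode the whole path $(Z_n,H,\eta_n)_n$ by one real variable $X$ through a Borel isomorphism. The conditional law of $X$ given $(Z_0,H)$ has no atoms.

Let $\xi$ be the conditional distribution function evaluated at $X$. It is uniform and independent of $(Z_0,H)$, and the conditional quantile function recovers $X$ almost surely. So the map from the path to $(Z_0,H-U(Z_0),\xi)$ is an isomorphism onto $\pi\otimes\mu$.

Let $T$ be the image of the shift under this isomorphism. It is invertible and preserves both $\pi\otimes\mu$ and the joint density $e^{-H}$. The law of $(Z_0,Z_1)$ is that of $(Z,Z')$, so $T$ is a reparameterisation.

Finally, suppose that $K$ is ergodic and that a Gaussian has been added to $H$. A bounded shift-invariant function of a stationary Markov chain is almost surely a function of its present state. Since the $\eta_n$ are independent of everything else, it has the form $f(Z_0,H)$ with $f(Z,H)=f(Z',H)$ almost surely. The conditional density of $H$ given $(Z,Z')$ is everywhere positive. Hence $f(Z,h)=f(Z',h)$ almost surely for almost every $h$. By ergodicity of $K$, $f$ depends only on $h$. ∎

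### 4.2 Necessity of Tame Jumps

**Proposition 2.** *A kernel with a dominated splitting has tame jumps. In particular, this holds for a kernel with an exact splitting.*

*Proof.* An exact splitting is dominated, because the sum (1) equals 1. Given a dominated splitting, put $A=\lfloor W\rfloor$ and $A'=\lfloor W'\rfloor$, so that $|\Delta-(A-A')|<1$. Let $\nu(n)$ be a summable bound for both $P(A=n\mid Z)$ and $P(A'=n\mid Z')$. Choose a nonnegative, nondecreasing, integer-valued $g$ with $g(t)\to\infty$ and $\sum_n\nu(n)g(|n|)<\infty$.

Set $\ell=1$ if $|A'|\le g(|A|)$. Otherwise set $\ell=2$ if $|A|\le g(|A'|)$, and set $\ell=0$ in the remaining case. Then
$$P(\ell=1,\ A-A'=k\mid Z)\le\sum_{n:\,|n-k|\le g(|n|)}\nu(n).$$
The sum of the right side over $k$ is $\sum_n\nu(n)(2g(|n|)+1)<\infty$. Label 2 is treated in the same way.

If $\ell=0$ and $|A-A'|>2t$, then one of $|A|,|A'|$ exceeds $t$, so both exceed $\min(t,g(t))$. Summability of $\nu$ gives both tightness conditions. ∎

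### 4.3 Reduction to Integer Energies

The next lemma uses subtractive dithering (Schuchman, 1964).

**Lemma 1.** *Fix $L>0$ and the law of a real random variable $Y$. Suppose that for each $\theta\in[0,1)$ there is an integer random variable $N_\theta$ whose conditional law given $Z=z$, and also given $Z'=z$, is the law of*
$$\lfloor U(z)/L+Y+\theta\rfloor .$$
*Then $K$ has an exact splitting in which $W$ has the law of $L(Y-\Theta)$, with $\Theta$ uniform on $[0,1]$ and independent of $Y$.*

*Proof.* Draw $\theta$ uniformly from $\{0,1/k,\dots,(k-1)/k\}$, independently of $(Z,Z')$, and put $H_k=L(N_\theta-\theta)$. Given $Z=z$, the variable $(H_k-U(z))/L$ is distributed as $Y$ minus the fractional part of $U(z)/L+Y+\theta$. Given $Y$, this fractional part is uniform on a grid of mesh $1/k$ in $[0,1)$.

Thus the law of $(Z,H_k-U(Z))$ converges weakly to the product of $\pi$ and the law of $L(Y-\Theta)$. The same holds at $Z'$. The laws of $(Z,Z',U(Z),U(Z'),H_k)$ form a tight family, and their first four coordinates have a fixed joint law. Any subsequential weak limit is the required splitting. ∎

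## 5 Exact Splittings

### 5.1 Corrections and Flat Weights

Assume that $K$ has gap $\gamma$. Call a pair of bounded functions $(a,b)$ *balanced* if $a=b$ in case (R), or if $\pi(a)=\pi(b)$ in case (G).

**Lemma 2 (Weighted Correction).** *Let $w>0$ be a bounded function on $\Omega$, and let $V\ge0$ be a bounded random variable with*
$$\mathbf E\big[|V-w(Z)|\bigm| Z\big]\le\tfrac\gamma4w(Z),\qquad \mathbf E\big[|V-w(Z')|\bigm| Z'\big]\le\tfrac\gamma4w(Z'). \tag{2}$$
*In case (R), assume also that $(Z,Z',V)$ and $(Z',Z,V)$ have the same law. For every balanced pair with $|a|,|b|\le w$, there is a random variable $h$ such that*
$$\mathbf E[h\mid Z]=a(Z),\qquad \mathbf E[h\mid Z']=b(Z'),\qquad |h|\le\tfrac4\gamma V.$$

*Proof.* Call a pair of bounded functions $(f,g)$ *centred* if $g=-f$ in case (R), or if
$$\pi(f>0)+\pi(g>0)\le1,\qquad \pi(f<0)+\pi(g<0)\le1$$
in case (G). We first show that centred pairs satisfy
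$$\mathbf E|f(Z)-g(Z')|\ge\tfrac\gamma2\big(\pi(|f|)+\pi(|g|)\big). \tag{3}$$

In case (R), put $f_t=\operatorname{sign}(f)\mathbf 1_{|f|>t}$. We have $|f(z)+f(z')|=\int_0^\infty|f_t(z)+f_t(z')|\,dt$, and
$$\mathbf E|f_t(Z)+f_t(Z')|\ge\tfrac12\mathbf E\big(f_t(Z)+f_t(Z')\big)^2\ge\gamma\,\pi(|f_t|).$$
Integration over $t$ gives (3).

In case (G), let $A,B$ have probabilities $p,q$ with $p+q\le1$. The correlation of $\mathbf 1_A(Z)$ and $\mathbf 1_B(Z')$ is at most $1-\gamma$, so
$$\mathbf E|\mathbf 1_A(Z)-\mathbf 1_B(Z')|\ge(p-q)^2+\gamma\big(p(1-p)+q(1-q)\big)\ge\gamma(p+q-2pq)\ge\tfrac\gamma2(p+q).$$
Apply this to $\{f>t\},\{g>t\}$ and to $\{f<-t\},\{g<-t\}$. Integration over $t>0$ again gives (3).

If $(f,g)$ is centred, so is $(fw,gw)$. With $M=\pi(|f|w)+\pi(|g|w)$, inequalities (3) and (2) give
$$\tfrac\gamma2M\le\mathbf E|f(Z)w(Z)-g(Z')w(Z')|\le\mathbf E\big[V|f(Z)-g(Z')|\big]+\tfrac\gamma4M.$$
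Consequently, for centred pairs,
$$|\pi(af)-\pi(bg)|\le\tfrac4\gamma\,\mathbf E\big[V|f(Z)-g(Z')|\big]. \tag{4}$$

This extends to all bounded pairs. In case (G), subtract from both functions a median of the equal mixture of their laws. Neither side changes. In case (R), replace $(f,g)$ by $\big(\frac{f-g}2,\frac{g-f}2\big)$. The left side is unchanged, and the right side does not increase, by symmetry and the triangle inequality.

By (4), the map $V(f(Z)-g(Z'))\mapsto\pi(af)-\pi(bg)$ is a well-defined linear functional of norm at most $4/\gamma$ on a subspace of $L^1(P)$. By Hahn–Banach it is represented by a random variable $\phi$ with $|\phi|\le4/\gamma$. Take $h=V\phi$. ∎

Given a summable sequence $\nu\ge0$ on $\mathbb Z$, call a strictly positive probability mass function $\omega$ *$(\nu,\eta)$-flat* if
$$\sum_k\nu(k)\,|\omega(n-k)-\omega(n)|\le\eta\,\omega(n)\qquad\text{for all }n. \tag{5}$$
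The following lemma adapts the idea of Ruzsa and Székely (1983).

**Lemma 3 (Flat Weights).** *For every summable $\nu\ge0$ and $\eta>0$, a $(\nu,\eta)$-flat $\omega$ exists. It satisfies $\nu\le C\omega$ for some constant $C$.*

*Proof.* Choose $D$ so that $\nu^>=\nu\mathbf 1_{|k|>D}$ has mass at most $\eta/8$. Choose $\varepsilon>0$ with $\|\nu\|_1(e^{\varepsilon D}-1)\le\eta/2$, and put
$$\omega\ \propto\ e^{-\varepsilon|\cdot|}*\sum_{j\ge0}(4\nu^>/\eta)^{*j}.$$
The series has finite mass, and $\nu^>*\omega\le\frac\eta4\omega$. The terms of (5) with $|k|>D$ therefore contribute at most $(\frac\eta4+\frac\eta8)\omega(n)$. Since $|\omega(n-k)/\omega(n)-1|\le e^{\varepsilon|k|}-1$, the other terms contribute at most $\frac\eta2\omega(n)$.

Finally, $\nu(n)\omega(0)\le(\nu*\omega)(n)\le(\eta+\|\nu\|_1)\omega(n)$. ∎

### 5.2 Sufficiency of Tame Jumps

**Proposition 3.** *A kernel with a gap and tame jumps has an exact splitting.*

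*Proof.* We verify the hypothesis of Lemma 1 with $L=1$.

*Step 1: preparing the labels.* In case (R), average the law of $(Z,Z',\ell)$ with its image under the exchange of the endpoints and of the labels 1 and 2. The jumps remain tame. The variables $N_0$ and $V_i$ below respect this symmetry.

By tightness, choose positive integers $D_0<D_1<\cdots$ such that the event $\{\ell=0,|\Delta|>D_j\}$ has conditional probability at most $2^{-j}\gamma/8$ given either endpoint. Relabel $\{\ell=0,|\Delta|\le D_0\}$ as 1 or 2 by a fair coin. The jumps remain tame, and now
$$P(\ell=0\mid Z)\le\gamma/8,\qquad P(\ell=0\mid Z')\le\gamma/8. \tag{6}$$

Fix $\theta\in[0,1)$ and put $u(z)=\lfloor U(z)+\theta\rfloor$, $I=u(Z)$ and $I'=u(Z')$. Since $|I'-I-\Delta|<1$, there is a summable $\nu_0$, independent of $\theta$, such that
$$P(\ell=1,\ I'-I=k\mid Z)\le\nu_0(k),\qquad P(\ell=2,\ I-I'=k\mid Z')\le\nu_0(k).$$
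Choose $B$ with $\pi(|U|\le B)>0$ and put $\psi=\mathbf 1_{|U|\le B}/\pi(|U|\le B)$. Enlarge $\nu_0$, keeping it summable, so that $\nu_0(n)\ge\pi(|U-n|\le B+2)$. Then
$$\pi(u=i)\le\nu_0(i-u(z))\qquad\text{whenever }\psi(z)>0. \tag{7}$$
The constants and the sequences $\nu,\omega,\tau,\rho$ below are also independent of $\theta$.

*Step 2: a first guess.* Put $N_0=I'$ on $\{\ell=1\}$ and $N_0=I$ on $\{\ell=2\}$. On $\{\ell=0,\ D_j<|\Delta|\le D_{j+1}\}$, let $N_0-\max(I,I')$ be uniform on $\{1,\dots,D_{j+1}\}$. Define
$$p_k(z)=P(N_0-I=k\mid Z=z),\qquad p_k'(z)=P(N_0-I'=k\mid Z'=z).$$
Both are bounded by the summable sequence
$$\nu(k)=\nu_0(k)+\mathbf 1_{k=0}+\sum_{j\ge0}\frac{2^{-j}}{D_{j+1}}\mathbf 1_{1\le k\le2D_{j+1}}.$$

*Step 3: a signed solution.* Let $\omega$ be $(\nu_0,\gamma/8)$-flat. For $i\in\mathbb Z$, put
$$w_i(z)=\omega(i-u(z)),\qquad V_i=\omega(i-N_0)\mathbf 1_{\ell\ne0}.$$
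These satisfy (2). Given $Z$, label 2 contributes nothing, label 1 contributes at most $\frac\gamma8w_i(Z)$ by (5), and label 0 contributes at most the same by (6). The argument given $Z'$ exchanges labels 1 and 2.

For $i,k\in\mathbb Z$, define
$$c_{ik}=P(I=i,\ N_0=i+k)-P(I'=i,\ N_0=i+k),$$
$$a_{ik}=\mathbf 1_{u=i}\,p_k,\qquad b_{ik}=\mathbf 1_{u=i}\,p'_k+c_{ik}\psi.$$
The two functions have equal means. In case (R) they are equal, because $p_k=p_k'$ and $c_{ik}=0$. So the pair is balanced.

We have $|c_{ik}|\le\nu(k)\pi(u=i)$ and $\mathbf 1_{u=i}\le w_i/\omega(0)$. Together with (7) and Lemma 3, this gives $|a_{ik}|,|b_{ik}|\le C_1\nu(k)w_i$. Lemma 2 supplies random variables $h_{ik}$ with
$$\mathbf E[h_{ik}\mid Z]=a_{ik}(Z),\qquad \mathbf E[h_{ik}\mid Z']=b_{ik}(Z'),\qquad |h_{ik}|\le C_2\nu(k)\omega(i-N_0).$$

Writing $\delta_n$ for the unit mass at $n$, define random signed measures on $\mathbb Z$ by
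$$t=\sum_{i,k}h_{ik}(\delta_i-\delta_{i+k}),\qquad s=\delta_{N_0}+t.$$
The sum $\sum_{i,k}|h_{ik}|$ is uniformly bounded, so conditional expectations may be taken termwise. This gives
$$\mathbf E[s\mid Z]=\sum_kp_k(Z)\delta_{I+k}+\sum_kp_k(Z)(\delta_I-\delta_{I+k})=\delta_I.$$
At $Z'$ the same computation has the extra term $\psi(Z')\sum_{i,k}c_{ik}(\delta_i-\delta_{i+k})$. The sum in this term is the law of $I$ minus the law of $I'$, which is zero by stationarity. Hence $\mathbf E[s\mid Z']=\delta_{I'}$.

*Step 4: positivity.* The measure $t$ has total mass zero, and
$$|t(N_0+k)|\le\tau(k),\qquad \tau=C_2\big(\|\nu\|_1\,\omega+\nu*\omega\big).$$
The sequence $\tau$ is summable. Let $\rho$ be $(\tau,1)$-flat. For every $n$,
$$(s*\rho)(N_0+n)=\rho(n)+\sum_kt(N_0+k)\big(\rho(n-k)-\rho(n)\big)\ge0.$$
Thus $s*\rho$ is a random probability measure. Draw $N_\theta$ from it. By Step 3,
$$P(N_\theta=n\mid Z)=\rho(n-I),\qquad P(N_\theta=n\mid Z')=\rho(n-I').$$
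This is the hypothesis of Lemma 1 with $Y\sim\rho$. ∎

This completes the proof of Theorem 1.

### 5.3 The Cost of the Auxiliary Variable

Since two auxiliary dimensions always suffice, we measure cost by the standard deviation of the auxiliary energy. Suppose that, for some $D>0$,
$$\mathbf E[e^{\Delta_+/D}\mid Z]\le2,\qquad \mathbf E[e^{\Delta_-/D}\mid Z']\le2. \tag{8}$$
For reversible kernels the two conditions coincide.

**Theorem 2 (Optimal Energy Spread).** *Let $K$ have gap $\gamma$ and satisfy (8). For every $L\ge12D/\gamma$, it has a reparameterisation on $\mathbb R^2$ whose auxiliary energy has the law of $L(Y-\Theta)$, where $Y$ is standard logistic and $\Theta$ is an independent uniform variable on $[0,1]$. In particular, a standard deviation below $23D/\gamma$ is attainable.*

*Conversely, for every $D>0$ and $\gamma\in(0,1]$, some target and kernel satisfying these hypotheses require a standard deviation of at least $D/(4\gamma)$ in every reparameterisation.*

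*Proof.* Let $F(t)=1/(1+e^{-t})$ and $f=F'$. Since $|f'|\le f$, for $x\ge0$ we have
$$|f(t-x)-f(t)|\le(e^x-1)f(t),\qquad 0\le F(t)-F(t-x)\le(e^x-1)f(t), \tag{9}$$
$$F(t+1)-F(t)\ge(1-e^{-1/2})\big(f(t)+f(t+1)\big)\ge\tfrac13\big(f(t)+f(t+1)\big). \tag{10}$$

Fix $\theta$, put $t_n(z)=n+1-\theta-U(z)/L$, and let
$$\hat t_n=t_n(Z)-\Delta_+/L=t_n(Z')-\Delta_-/L.$$
By Jensen's inequality, $\mathbf E[e^{\Delta_+/L}-1\mid Z]\le2^{D/L}-1\le D/L$. The same bound holds for $\Delta_-$ given $Z'$. By (9), the weights $w_n=f\circ t_n$ and $V_n=f(\hat t_n)$ satisfy (2). The variable $V_n$ is a symmetric function of the endpoints.

Define
$$a_n(z)=F(t_n(z))-\mathbf E[F(\hat t_n)\mid Z=z],\qquad b_n(z)=F(t_n(z))-\mathbf E[F(\hat t_n)\mid Z'=z].$$
This pair is balanced, and (9) bounds both functions by $(D/L)w_n$. Lemma 2 gives a correction $h_n$ with
$$|h_n|\le\frac{4D}{\gamma L}f(\hat t_n)\le\tfrac13f(\hat t_n).$$
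By (10), $G_n=F(\hat t_n)+h_n$ is nondecreasing in $n$. Its limits are 0 and 1, so it is a random distribution function on $\mathbb Z$.

Draw $N_\theta$ from this distribution. Then $P(N_\theta\le n\mid Z)=F(t_n(Z))$, and likewise at $Z'$. Lemma 1 and Proposition 1 give the reparameterisation. The numerical bound follows because $Y-\Theta$ has standard deviation below $1.84$.

For the converse, let $\pi$ be constant on each of two sets $\Omega_0,\Omega_1$ of probability $1/2$, with energies $u_0$ and $u_0+D/2$. Let $K$ keep the current set with probability $\gamma/2$, switch otherwise, and draw uniformly from the selected set. Its spectrum is $\{1,0,-(1-\gamma)\}$, and (8) holds. In any exact splitting,
$$\tfrac12P(x-D/2<W\le x)=P(Z\in\Omega_0,H\le u_0+x)-P(Z'\in\Omega_1,H\le u_0+x).$$
The right side is at most $P(Z,Z'\in\Omega_0)=\gamma/4$. Thus $W+\frac D2\Theta$, with $\Theta$ independent, has density at most $\gamma/D$. Its variance is therefore at least $D^2/(12\gamma^2)$, and
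$$\operatorname{Var}W\ge\frac{D^2}{12\gamma^2}-\frac{D^2}{48}\ge\frac{D^2}{16\gamma^2}.\qquad∎$$

**Remark.** Condition (8) holds for some $D$ whenever $K$ has a reparameterisation whose density $\mu$ is bounded and has a finite moment of some positive order. Indeed, with $w_0=\operatorname{ess\,inf}W$, we have $\Delta_+\le W-w_0$ and $\Delta_-\le W'-w_0$. Hölder's inequality gives $\mathbf Ee^{\varepsilon W}=\int\mu^{1-\varepsilon}<\infty$ for small $\varepsilon$. For kernels with a gap, the one-parameter family of Theorem 2 can therefore replace Gaussian, Laplace and Student auxiliary variables of any dimension.

## 6 MCMC Kernels and Deep Ergodic Inference

### 6.1 Metropolis–Hastings Kernels

**Corollary 1.** *Let $K$ be a Metropolis–Hastings kernel with a gap and proposal $\tilde Z\sim q(\cdot\mid Z)$. If $-\log q(\tilde Z\mid Z)$ is dominated given $Z$, then $K$ has a reparameterisation.*

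*Proof.* Put $J(z,r)=U(z)-\log q(r\mid z)$. Let $H=\max(J(Z,Z'),J(Z',Z))$ on acceptance and $H=U(Z)$ on rejection.

On rejection, $W=0$. On acceptance, $W=A+X$, where $A=-\log q(\tilde Z\mid Z)$ and $X=(J(\tilde Z,Z)-J(Z,\tilde Z))_+$. The acceptance probability is $e^{-X}$. For a summable $\nu$ and all $j\ge0$, it follows that
$$P(\text{accept},\ \lfloor A\rfloor=i,\ \lfloor X\rfloor=j\mid Z)\le\nu(i)e^{-j}.$$
So $W$ is dominated given $Z$. By detailed balance, $(Z',W')$ has the law of $(Z,W)$. Theorem 1 applies. ∎

This covers Gaussian proposals with arbitrary means and state-dependent covariances whose determinants lie between two positive constants. Any fixed positive holding probability supplies the gap and keeps the splitting dominated.

### 6.2 Gibbs Kernels

A Gibbs update keeps some coordinates $S$ of the state and resamples the rest from their conditional law.

**Theorem 3 (Gibbs Samplers).** *A random-scan Gibbs sampler, with finitely many updates of fixed positive weights, has a reparameterisation if and only if the following holds for each update: there is a function $c$ such that $U(Z)-c(S)$ is dominated given $S$. One may always take $c(S)$ to be a conditional median of $U(Z)$.*

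*Proof.* Each update is an orthogonal projection in $L^2(\pi)$. The updates and their mixture therefore satisfy (R) with $\gamma=1$.

If the condition holds, $H=U(Z)+U(Z')-c(S)$ is a dominated splitting of each update. Mixing these gives a dominated splitting of the sampler.

Conversely, take a dominated splitting of the sampler, and couple it with the index of the selected update. This index is independent of $Z$, and also independent of $Z'$. Conditioning on an update of weight $\alpha$ multiplies the dominating sequences by at most $1/\alpha$. By Theorem 1 and Proposition 1, that update has an exact splitting. Let $\rho$ be the law of its $W$.

Let $c(S)$ be a conditional median, and put $X=U(Z)-c(S)$ and $X'=U(Z')-c(S)$. Given $S$, these variables are independent and identically distributed, and both $W$ and $W'$ have law $\rho$. Since $X'-X=W-W'$, the symmetrisation inequality gives
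$$P(|X|>t\mid S)\le2P(|X'-X|>t\mid S)\le4P(|W|>t/2).$$
For a large fixed $t$, the event $C=\{|X|\le t,\ |W'|\le t\}$ thus satisfies $P(C\mid Z')\ge1/2$. On $C$ we have $|X'-W|\le2t$. Hence
$$P(\lfloor X'\rfloor=n\mid S)\le2P(C,\lfloor X'\rfloor=n\mid S)\le2\rho([n-2t,\ n+1+2t]),$$
which is summable in $n$. ∎

By Chebyshev's inequality, the criterion holds whenever the conditional variances of $U$ are bounded. It can fail in an ordinary hierarchical model.

**Example.** Let $y$ be standard exponential and let $\log x\mid y\sim N(0,y^2)$. Given $y$, the energy of $(x,y)$ is $yG+G^2/2$ plus a constant, with $G$ standard normal. As $y\to\infty$, the largest probability of an interval of any fixed length tends to zero. No centring makes this family tight.

The random-scan Gibbs sampler in the coordinates $(x,y)$ therefore has no reparameterisation, for any auxiliary density in any dimension. By the conditioning argument above, this remains true after mixing it with independent sampling from $\pi$, which makes it uniformly ergodic.

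### 6.3 Deep Ergodic Inference Networks

A finite stack of reparameterisations is a reparameterisation of the composed kernel, with the product of the auxiliary densities. By Proposition 1, one layer with a two-dimensional auxiliary variable gives the same kernel. In particular, no finite DEIN built from such layers reproduces the Gibbs kernel above. Approximation, however, is always possible.

**Corollary 2.** *For every invariant $K$ and $\varepsilon\in(0,1)$, some kernel with an ergodic reparameterisation has a stationary pair law within $2\varepsilon$ of that of $K$ in total variation.*

*Proof.* Let $Q$ be the law of $(Z,Z')$. Choose $D$ with $Q(|\Delta|>D)\le\varepsilon$ and put $Q_0=(1-\varepsilon)\mathbf 1_{|\Delta|\le D}\,Q$. Its marginals are $(1-a)\pi$ and $(1-b)\pi$, where $\varepsilon\le a,b\le1$ and $m=\pi(a)=\pi(b)\in[\varepsilon,2\varepsilon]$.

The law $Q_0+(a\pi\otimes b\pi)/m$ has both marginals $\pi$ and is within $m$ of $Q$. Its second part has density between $\varepsilon^2$ and $1/\varepsilon$ with respect to $\pi\otimes\pi$. The lower bound gives (G) and ergodicity. Take $H=U(Z)$ on the first part and $H=U(Z)+U(Z')$ on the second. The upper bound shows that this splitting is dominated. ∎

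### 6.4 Limits of the Characterisation

*The gap cannot be omitted.* Let $\pi(x,y)=p(x)$ on $[0,1]^2$, where $p$ is continuous, positive and nonconstant, with distribution function $F$. Move by setting $y'=F(x)$ and drawing $x'\sim p$ afresh. The jumps are bounded, and two steps give an independent sample.

In an exact splitting, $H=-\log p(x')+W'$ would be independent of $y'$, and hence of $x$. But given $x$, its law would be the law of $W$ translated by $-\log p(x)$. Distinct translates of a probability law are distinct, so there is no reparameterisation.

*The auxiliary density may have to be unbounded.* If $\mu$ is bounded, then $\Delta\le W-\operatorname{ess\,inf}W$, so $P(\Delta<1\mid Z)>0$ almost surely. Take a target that is constant on three equiprobable sets, with energies spaced one apart. Let $K$ always draw from $\pi$ restricted to the other two sets.

This kernel has gap $1/2$ and bounded jumps, so it has a reparameterisation. From the set of lowest energy we have $\Delta\ge1$, so no bounded $\mu$ works.

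### 6.5 Comparison Overview

The table compares our result with the constructions discussed in the next section.

| Construction | Exact kernel | Independent auxiliary variable | Density and volume preserved |
|---|---|---|---|
| Measure-preserving dilation | Yes | Yes | No |
| Neal's extended space | Yes | No | Yes |
| Large heat baths, finite systems | Approximate | Yes | Yes |
| Theorem 1 | Yes | Yes | Yes |

## 7 Related Works

The question comes from Zhang (2018), which develops the method of Zhang and Hernández-Lobato (2018). Representing a Markov transition by a measure-preserving map with independent noise is classical; see Kümmerer (1985) and, for MCMC, Murray and Elliott (2012). Neal (2012) obtains volume-preserving maps by using a height variable whose range depends on the state. Involutive MCMC (Neklyudov et al., 2020) permits state-dependent auxiliary variables and an acceptance step. Paying for moves from an auxiliary energy reservoir goes back to Creutz (1983). Betancourt (2016) studies how the auxiliary energy limits the performance of HMC.

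The closest results we know concern thermal operations on finite systems. Janzing et al. (2000) approximate Gibbs-preserving transitions by energy-conserving permutations of a system and a heat bath. Shiraishi (2020) gives a constructive approximation with error estimates. Scharlau and Müller (2018) realise interior transitions between a given pair of states exactly with finite quantum baths, and exhibit unattainable boundary transitions. Theorem 1 concerns the exact realisation of a whole kernel, allows unbounded energies on a continuous space, and gives a matching necessary condition. Unlike a physical bath, our auxiliary variable need not have a lowest energy.

An exact splitting is a joint law with three prescribed pairwise marginals. Gladkov, Kolesnikov and Zimin (2020) give sufficient conditions for such a law when the marginal densities are uniformly comparable to products. Our transition law may be singular, and we use the freedom to choose the law of $W$.

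Several ingredients are borrowed. Inequality (3) is the easy direction of the Cheeger inequalities of Lawler and Sokal (1988) and Trevisan (2012). The use of duality to obtain prescribed marginals follows Strassen (1965). The idea of making a signed measure nonnegative by convolution is due to Ruzsa and Székely (1983), and was applied to stochastic dominance by Pomatto, Strack and Tamuz (2020). What our problem additionally needs is the localised signed solution of Proposition 3, which allows one convolution to serve all transitions.

## 8 Summary

For kernels with a gap, a reparameterisation exists exactly when the energy jumps are tame, and it can be taken ergodic whenever the kernel is. Under exponential jump bounds, the worst-case auxiliary energy spread has order $D/\gamma$. The criterion settles the question for random-scan Gibbs samplers, and shows that some cannot be represented by any finite stack of density- and volume-preserving layers. We have not classified kernels without a gap, or those realisable with smooth maps or bounded auxiliary densities.
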